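# On the Power of Choosing the Norm in Euclidean Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Any $n$ Euclidean points can be placed in dimension $O(\epsilon^{-2}\log n)$ with distortion $1+\epsilon$. The factor $\epsilon^{-2}$ is known to be necessary when distances in the target are also Euclidean. **Can a different norm on the target reduce the dimension, and by how much?** We give the answer, up to absolute constants, for all $n$ and all $0<\epsilon\le 1$. If the norm may depend on the points, the optimal dimension is
$$\Theta\big(\min\{n,\ \epsilon^{-1}\log(2+\epsilon n)\}\big).$$
Thus **the dependence on $1/\epsilon$ drops from quadratic to linear**. The embedding is a Gaussian projection. Its analysis resembles one used to approximate sparse self-attention matrices: projected scores need to be accurate only relative to other scores in the same row. The lower bound holds for nonlinear embeddings and rests on a sharp packing bound for low-rank matrices. That bound also shows that the Udell–Townsend theorem on entrywise low-rank approximation is optimal.

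## 1 Introduction

Dimension reduction is a standard step in geometric algorithms and machine learning. Its central tool is the Johnson–Lindenstrauss (JL) lemma [9], which preserves the distances among $n$ Euclidean points up to a factor $1+\epsilon$ in dimension $O(\epsilon^{-2}\log n)$. For Euclidean targets, the optimal dimension is now known to be $\Theta(\min\{n,\epsilon^{-2}\log(2+\epsilon^2n)\})$ [2, 8, 11].

The lower bounds behind this formula use the inner product of the target, and they can fail for other norms. For example, the regular simplex is nearly a worst case for Euclidean targets [1], yet it embeds isometrically in $\ell_\infty^{\lceil\log_2 n\rceil}$. **Does every Euclidean point set admit a norm that beats the JL lemma? What is the smallest dimension that always suffices?** We know this question from Naor's survey [16]. To our knowledge, the best available bounds were the Euclidean upper bound and the volumetric lower bound $\Omega(\log n)$.

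Our approach is related to the work of Likhosherstov, Choromanski and Weller [13] on self-attention. They approximate sparse attention patterns by randomly projecting queries and keys. Two features of their argument matter here:

1. The projection error is bounded only for *comparisons within a row* of the score matrix. Row normalization removes the error that the whole row shares.
2. Their matrices have few nonzero entries in each row and column, which keeps the spectral norm small at any matrix size.

A norm is a maximum of linear scores, and each score can be normalized separately. The first feature therefore has an analogue for norms, which cancels the leading error of a random projection. The matrices in the second feature supply our hard instances. Together they show that **the optimal dimension is given by the Euclidean formula with $\epsilon^2$ replaced by $\epsilon$**.

Section 2 fixes notation. Section 3 states and proves the main theorem, with two lemmas deferred to the appendices. We then discuss related work and limitations.

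## 2 Prerequisites: embeddings and secants

We write $|\cdot|$ for the Euclidean norm. For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_{\max}$ is the largest absolute entry. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

A map $f$ from a finite Euclidean set $X$ to a normed space has *distortion at most $\alpha$* if, after rescaling,
$$\alpha^{-1}|x-y|\le\|f(x)-f(y)\|\le|x-y|\qquad\text{for all }x,y\in X. \tag{1}$$
Let $d(n,\alpha)$ be the least $d$ such that every Euclidean set of at most $n$ points embeds with distortion at most $\alpha$ in some normed space of dimension at most $d$.

The set of *unit secants* of $X$ is
$$S(X)=\left\{\frac{x-y}{|x-y|}:\ x,y\in X,\ x\ne y\right\}.$$
A linear map $G$ has distortion at most $\alpha$ exactly when the numbers $\|Gv\|$, $v\in S(X)$, are positive and lie within a factor $\alpha$ of each other. Throughout, $G$ is a matrix with $d$ rows and independent $\mathcal N(0,1/d)$ entries.

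## 3 Reducing dimension with a chosen norm

### 3.1 The main result

**Theorem 1.** *Let $n\ge2$.*

1. *For every $0<\epsilon\le1$,*
$$d(n,1+\epsilon)=\Theta\big(\min\{n,\ \epsilon^{-1}\log(2+\epsilon n)\}\big). \tag{2}$$
2. *For every $\alpha>1$,*
$$d(n,\alpha)\le\left\lceil\frac{4\log n}{\log\alpha}\right\rceil, \tag{3}$$
*and this is the correct order for $\alpha\ge2$.*

*All implied constants are absolute. The upper bounds are attained by linear maps, and the lower bounds hold for arbitrary maps.*

In other words, the dimension that gives error $\eta$ in a Euclidean target gives error $O(\eta^2)$ in a suitable norm, and in the worst case no norm does better. In particular, dimension $o(n)$ becomes possible as soon as $\epsilon\gg1/n$. Euclidean targets require $\epsilon\gg1/\sqrt n$.

We first prove (3), which already has the right order for $\epsilon\ge n^{-0.99}$. We then prove the upper bound in (2) for the full range, and finally the lower bounds.

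### 3.2 Proof of Theorem 1: row normalization and the intuition behind the gain

Treat every unit secant as both a query and a key. Form the matrix of projected scores, and divide each row by its diagonal entry:
$$M_{v,u}=\frac{\langle Gv,Gu\rangle}{\langle Gv,Gv\rangle},\qquad u,v\in S(X).$$
The diagonal now has no error. A key at a small angle $\theta$ from the query has true score about $1-\theta^2/2$. Its error is about $\eta\theta$, where $\eta=\sqrt{\log n/d}$ is the usual JL error. The sum is at most about $1+\eta^2/2$, whatever the angle. The next lemma makes this precise.

**Lemma 1.** *For fixed unit vectors $u,v$ and any $\alpha>1$, we have $\mathbb P(|M_{v,u}|>\alpha)\le\alpha^{-d}$.*

*Proof.* We may assume $u\ne\pm v$. Write $u=v\cos\theta+w\sin\theta$ with a unit vector $w\perp v$. Then
$$M_{v,u}=\cos\theta+\zeta\sin\theta,\qquad \zeta=\frac{\langle Gv,Gw\rangle}{|Gv|^2},$$
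so $M_{v,u}^2\le1+\zeta^2$. The vectors $Gv$ and $Gw$ are independent. Hence $\zeta^2$ is distributed as a ratio $\chi_1^2/\chi_d^2$ of independent chi-squared variables. Replacing $\chi_1^2$ by the larger variable $\chi_2^2$, whose tail is $e^{-t/2}$, gives
$$\mathbb P(\zeta^2>\alpha^2-1)\le\mathbb E\exp\big(-(\alpha^2-1)\chi_d^2/2\big)=\alpha^{-d}.\qquad\square$$

Up to signs, there are at most $n^4/4$ pairs $(v,u)$. If $\alpha^d\ge n^4$, then $\|M\|_{\max}\le\alpha$ with probability at least $3/4$. On the span of $GS(X)$, define the norm
$$\|y\|=\max_{v\in S(X)}\frac{|\langle Gv,y\rangle|}{|Gv|^2}. \tag{4}$$
For $u\in S(X)$ we get $\|Gu\|=\max_v|M_{v,u}|\in[1,\alpha]$. This proves (3). Success can be checked by computing $M$, so redrawing $G$ finds the embedding in expected polynomial time.

### 3.3 Proof of Theorem 1: the upper bound for all $\epsilon$

To replace $\log n$ by $\log(2+\epsilon n)$, we use the fact that all the secants come from only $n$ points.

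**Lemma 2.** *For every Euclidean set $X$ of at most $n$ points, there is a finite set $A\subset\operatorname{span}(X-X)$ such that:*

1. *$0\in A$, and $|\xi|\le6$ for all $\xi\in A$;*
2. *$S(X)\subset3\operatorname{conv}A$;*
3. *for every integer $s\ge1$, sums of $s$ elements of $A$, with repetition allowed, take at most $(e(1+8n/s))^{2s}$ values.*

The proof is in Appendix A.

Put $s=\lceil648/\epsilon\rceil$. For each $v\in S(X)$, let $X_v$ be the orthogonal projection of $X$ onto $v^\perp$. Let $A_v\subset v^\perp$ be the set that Lemma 2 gives for $X_v$. We require that
$$\tfrac12|y|^2\le|Gy|^2\le2|y|^2\qquad\text{for all }y\in\operatorname{span}(v,\sigma), \tag{5}$$
for every $v\in S(X)$ and every sum $\sigma$ of $s$ elements of $A_v$.

On one subspace of dimension at most two, (5) fails with probability at most $Ce^{-cd}$. This is the standard bound on the singular values of a Gaussian matrix [6]. There are at most $n^2(e(1+8n/s))^{2s}$ subspaces, and $\log n\le s\log(1+n/s)$. So (5) holds on all of them with positive probability for some
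$$d=O\big(s\log(2+n/s)\big)=O\big(\epsilon^{-1}\log(2+\epsilon n)\big).$$

Fix such a $G$. On the span of $GS(X)$, take the norm whose unit ball is $\operatorname{conv}GS(X)$. Let $v\in S(X)$ and $\beta=\|Gv\|$. Clearly $\beta\le1$, so it remains to prove $\beta\ge1/(1+\epsilon)$.

By the definition of the norm,
$$Gv=\sum_{u\in S(X)}\mu_u\,Gu,\qquad \mu_u\ge0,\qquad\sum_u\mu_u=\beta.$$
Let $\theta_u\in[0,\pi]$ be the angle between $u$ and $v$, and set
$$a=\sum_u\mu_u\cos\theta_u,\qquad b=\sum_u\mu_u\sin\theta_u,\qquad z=\sum_u\mu_u(u-v\cos\theta_u).$$
The triangle inequality in the plane gives $a^2+b^2\le\beta^2$. Also
$$Gz=(1-a)Gv. \tag{6}$$

Each vector $u-v\cos\theta_u$ is either zero or $\sin\theta_u$ times a unit secant of $X_v$. By Lemma 2, $z=3b\,\mathbb E\xi$ for some random element $\xi$ of $A_v$. Take independent copies $\xi_1,\dots,\xi_s$ and put
$$\bar z=\frac{3b}{s}(\xi_1+\dots+\xi_s).$$

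The vector $(1-a)v-\bar z$ lies in one of the subspaces in (5). Its length is at least $|1-a|$, because $\bar z\perp v$. The vector $\xi$ also lies in one of these subspaces, since $s\xi$ is a sum of $s$ elements of $A_v$. Using (5), (6) and $\mathbb E\bar z=z$, we obtain
$$\tfrac12(1-a)^2\le\mathbb E\,|G((1-a)v-\bar z)|^2=\mathbb E\,|G(z-\bar z)|^2\le\frac{9b^2}{s}\,\mathbb E|G\xi|^2\le\frac{648\,b^2}{s}.$$
Therefore $1-a\le36b/\sqrt s$. By the Cauchy–Schwarz inequality,
$$1\le a+\frac{36b}{\sqrt s}\le\beta\sqrt{1+\frac{1296}{s}}\le\beta(1+\epsilon).$$

Dimension $n-1$ always suffices, by restricting to the affine span of $X$. The upper bound in (2) follows.

### 3.4 Proof of Theorem 1: the lower bound through sparse matrices

We will turn an embedding into an entrywise low-rank approximation of a sparse matrix, and then apply the following lemma.

**Lemma 3.** *Let $k\ge1$ and $m\ge2$ be integers, and let $L=km$. There is a matrix $B\in\mathbb R^{L\times L}$, with $k$ nonzero entries in each row and column and with $\|B\|_2\le1$, such that*
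$$\|Y-B\|_{\max}\le\frac1{16\sqrt k}\quad\Longrightarrow\quad\operatorname{rank}Y\ge ck\log m.$$

The proof is in Appendix B.

Suppose first that $\epsilon\le1/576$ and $n\ge6$. Apply Lemma 3 with
$$k=\min\left\{\left\lfloor\frac1{576\epsilon}\right\rfloor,\left\lfloor\frac n6\right\rfloor\right\},\qquad m=\left\lfloor\frac n{3k}\right\rfloor.$$
The rows $b_1,\dots,b_L$ of $B$ have length at most one. Put $T=\epsilon^{-1/2}$ and
$$X=\{b_1,\dots,b_L\}\cup\{\pm Te_1,\dots,\pm Te_L\}.$$
This set has at most $n$ points.

Let $f$ map $X$ into a $d$-dimensional normed space and satisfy (1) with $\alpha=1+\epsilon$. For each $j$, choose a linear functional $\phi_j$ of norm one that attains the norm of $f(Te_j)-f(-Te_j)$. Define
$$g_j(x)=\phi_j(f(x))-\tfrac12\phi_j\big(f(Te_j)+f(-Te_j)\big).$$
Then $g_j$ is $1$-Lipschitz on $X$, and $\pm g_j(\pm Te_j)\ge T/(1+\epsilon)\ge T-\epsilon T$. Moreover,
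$$|b_i\mp Te_j|\le\sqrt{T^2\mp2TB_{ij}+1}\le T\mp B_{ij}+\frac1{2T}.$$
Combining these inequalities, for both choices of sign, gives
$$|g_j(b_i)-B_{ij}|\le\epsilon T+\frac1{2T}=\frac32\sqrt\epsilon\le\frac1{16\sqrt k}.$$

The matrix $(g_j(b_i))_{i,j}$ has rank at most $d+1$. Lemma 3 gives $2d\ge d+1\ge ck\log m$. If $k=\lfloor n/6\rfloor$, this is $\Omega(n)$. Otherwise $k=\Theta(1/\epsilon)$ and $m\ge\max\{2,\lfloor192\epsilon n\rfloor\}$, so it is $\Omega(\epsilon^{-1}\log(2+\epsilon n))$.

For the remaining cases, embed an $n$-point regular simplex with distortion $\alpha$. After scaling, its images are $1$-separated and lie in a ball of radius $\alpha$. Comparing volumes gives $n\le(2\alpha+1)^d$. Together with $d\ge1$, this covers the cases $\epsilon>1/576$, $n<6$ and $\alpha\ge2$. Theorem 1 follows. $\square$

### 3.5 The case of entrywise matrix approximation

Udell and Townsend [20] showed that every $n\times n$ matrix of spectral norm at most one is within $\epsilon$, entrywise, of a matrix of rank $O(\epsilon^{-2}\log n)$. Budzinskiy [5] examined the sharpness of such bounds numerically. The lower bound from the identity matrix [1] falls short by a factor $\log(1/\epsilon)$. Lemma 3 closes this gap.

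**Corollary 1.** *Let $n\ge2$ and $0<\epsilon\le1/16$. Let $r$ be the least integer such that every $B\in\mathbb R^{n\times n}$ with $\|B\|_2\le1$ is within $\epsilon$, entrywise, of a matrix of rank at most $r$. Then*
$$r=\Theta\big(\min\{n,\ \epsilon^{-2}\log(2+\epsilon^2n)\}\big).$$

*Proof.* Alon and Klartag [2] proved that the inner products between two lists of $n$ vectors of length at most one can be approximated within $\epsilon$ by two lists in dimension $O(\epsilon^{-2}\log(2+\epsilon^2n))$. Applying this to the rows of $B$ and the standard basis gives the upper bound.

For the lower bound, use Lemma 3 with $k=\min\{\lfloor1/(256\epsilon^2)\rfloor,\lfloor n/2\rfloor\}$ and $m=\lfloor n/k\rfloor$, and pad the matrix with zeros. $\square$

## 4 Related work

**Euclidean targets.** Alon [1] proved that the JL lemma is optimal up to a factor $\log(1/\epsilon)$. Larsen and Nelson [11] removed this factor, and Alon and Klartag [2] extended the lower bound to all $\epsilon$. The sharp upper bound in the remaining range is due to Jain [8].

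Our lower bound borrows two ideas from [11]: counting sparse configurations, and encoding vectors in a known subspace by a volume argument. That argument uses many more sparse vectors than basis vectors in order to absorb the cost of describing the subspace. Appendix B removes this cost for square matrices, with no assumption on the sizes of the factors.

**Arbitrary target norms.** For general metric spaces, the problem goes back to [9, 10], and [16] surveys it. Passing from an embedding to a low-rank matrix through linear functionals is a method from that literature [3, 15]. Its hard instances are not Euclidean.

**Random projections and convex geometry.** The comparison of projected scores within a row resembles that in [13], which does not study metric embeddings. Section 3.3 is related to the preservation of faces of polytopes under random projection [7]. Its averaging step is Maurey's empirical method [18], used as in Oliveira's transfer principle [17]. The nested nets in Appendix A are a standard device, as in [12]. The rounding and pigeonhole step in Appendix B is the one used for partial colorings [19].

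## 5 Limitations

The target norm depends on the point set. Evaluating (4) directly takes $O(n^2d)$ operations, and the norm in Section 3.3 requires a linear program. The norm also stores information about the data, so Theorem 1 does not reduce the number of bits needed to record all distances. We have not determined the leading constants in (2).

## 6 Conclusion

A free choice of target norm improves Euclidean dimension reduction quadratically in $1/\epsilon$, and no further improvement is possible. The gain comes from normalizing each projected score separately. The obstruction comes from matrices that are sparse in every row and column, and the same matrices determine the optimal rank for entrywise approximation under a spectral norm bound.

## Appendix A. Nested nets and proof of Lemma 2

Choose sets $N_j\subset X$, $j\in\mathbb Z$, as follows. If $2^j$ is at most the minimum distance in $X$, put $N_j=X$. For larger $j$, let $N_j$ be a maximal subset of $N_{j-1}$ with pairwise distances at least $2^j$.

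Each $x\in X$ then has ancestors $x_j\in N_j$, with $x_j=x$ for all sufficiently small $j$, such that
$$|x_j-x_{j+1}|<2^{j+1},\qquad |x-x_j|<2^{j+1}.$$
Define
$$A=\{2^{-j}(p-q):\ j\in\mathbb Z,\ p,q\in N_j,\ |p-q|\le6\cdot2^j\}.$$
This set is finite and symmetric, and it satisfies property 1.

For property 2, take $x\ne y$ and choose $j$ with $2^j\le|x-y|<2^{j+1}$. Then $|x_j-y_j|<6\cdot2^j$, and
$$x-y=(x_j-y_j)+\sum_{i<j}(x_i-x_{i+1})-\sum_{i<j}(y_i-y_{i+1}).$$
The first term lies in $2^jA$, and each term with index $i$ lies in $2^iA$. The coefficients add up to at most $3\cdot2^j\le3|x-y|$. Since $0\in A$, property 2 follows.

For property 3, call $p\in N_j$ *active at level $j$* if another point of $N_j$ lies within distance $6\cdot2^j$ of it. Assign one such neighbor to each active point that also belongs to $N_{j+4}$. Points of $N_{j+4}$ are at least $16\cdot2^j$ apart. Hence the assigned neighbors are distinct and lie outside $N_{j+4}$. The number of active points at level $j$ is therefore at most
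$$2\,(|N_j|-|N_{j+4}|).$$
The sum of this bound over $j$ telescopes to at most $8(n-1)$.

Let $P$ consist of $0$ and all vectors $2^{-j}p$ with $p$ active at level $j$. Then $|P|\le8n$ and $A\subset P-P$. A sum of $s$ elements of $A$ is determined by two multisets of size $s$ from $P$. The number of such sums is at most
$$\binom{8n+s}{s}^2\le\big(e(1+8n/s)\big)^{2s}.\qquad\square$$

## Appendix B. A packing bound for low-rank matrices and proof of Lemma 3

### B.1 Packing low-rank matrices in the entrywise norm

Rounding the factors of a low-rank matrix coordinate by coordinate loses a logarithm of the rank. The next theorem avoids this loss.

**Theorem 2.** *Let $1\le r\le L$ and $0<\delta\le1$. Let $\mathcal F$ be a family of $L\times L$ matrices of rank at most $r$ with entries in $[-1,1]$. If $\|Y-Y'\|_{\max}>4\delta$ for all distinct $Y,Y'\in\mathcal F$, then*
$$|\mathcal F|\le(C/\delta)^{2Lr}.$$

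We use three known facts.

**(F1)** The Euclidean unit ball in $\mathbb R^r$ has volume at most $(2\pi e/r)^{r/2}\le(18/r)^{r/2}$.

**(F2)** If $a_1,\dots,a_N$ span $\mathbb R^r$ and $\sum_i|a_i|^2\le\rho^2r$, then
$$\operatorname{vol}\{x:\ |\langle x,a_i\rangle|\le1\text{ for all }i\}\ge(2/\rho)^r.$$
Indeed, Vaaler's theorem [21] states that every central $r$-dimensional section of $[-1,1]^N$ has volume at least $2^r$. The map $x\mapsto(\langle x,a_i\rangle)_i$ multiplies volumes by at most $\rho^r$, by the inequality of arithmetic and geometric means.

**(F3)** Let $x$ be uniform in a convex body, and suppose that $\mathbb P(|\langle x,w\rangle|>2)\le\tau\le1/4$. Borell's lemma [4] gives
$$\mathbb P(|\langle x,w\rangle|>2q)\le(2\tau)^{(q+1)/2}\qquad\text{for all }q\ge1.$$

*Proof of Theorem 2.* Put
$$\lambda=L/r,\qquad\tau=\frac1{4\sqrt\lambda},\qquad t_{\max}=\big\lfloor8r\sqrt\lambda\,\log(36\lambda^{3/2})\big\rfloor.$$
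Generate a random matrix $\widehat Y$ in three steps.

1. Draw $z_1,z_2,\dots$ independently and uniformly from the ball of radius $2$ in $\mathbb R^r$. Define
$$K_l=\{x:\ |x|\le\sqrt L,\ \ |\langle x,z_p\rangle|\le2\text{ for all }p\le l\}.$$
Draw $t$ uniformly from $\{0,\dots,t_{\max}\}$ and put $K=K_t$.
2. Draw the rows $\hat u_1,\dots,\hat u_L$ of a matrix $\widehat U$ independently and uniformly from $2K$.
3. Let $E$ be the column space of $\widehat U$. Draw the columns of $\widehat Y$ independently and uniformly from $E\cap[-3,3]^L$.

We show that every $Y\in\mathcal F$ satisfies
$$\mathbb P\big(\|\widehat Y-Y\|_{\max}\le2\delta\big)\ge(\delta/C)^{2Lr}. \tag{7}$$
These events are disjoint for distinct $Y$, so (7) proves the theorem.

Fix $Y$ and write $Y=UW^\top$, where $W\in\mathbb R^{L\times r}$ has orthonormal columns. The rows $u_i$ of $U$ and $w_j$ of $W$ satisfy
$$|u_i|\le\sqrt L,\qquad|w_j|\le1,\qquad|\langle u_i,w_j\rangle|=|Y_{ij}|\le1.$$
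Call $j$ *heavy* for $K_l$ if $|\langle x,w_j\rangle|>2$ on more than a $\tau$ fraction of $K_l$. Call $z$ a *good cut* for $K_l$ if the constraint $|\langle x,z\rangle|\le2$ keeps every $u_i$ and removes at least a $\tau/2$ fraction of $K_l$.

**The probability of a good cut.** Suppose that $j$ is heavy for $K_l$. Let
$$H=\{h:\ \|h\|_\infty\le r^{-1/2},\ \ |\langle u_i,h\rangle|\le1\text{ for all }i\}.$$
The squared lengths of the vectors defining $H$ sum to at most $r^2+L^2\le2L^2$. By (F1) and (F2), the volume of $H$ is at least $(6\lambda)^{-r}$ times that of the ball of radius $2$.

For $h\in H$, both vectors $w_j\pm h$ lie in this ball, and both constraints keep every $u_i$. Any $x$ with $|\langle x,w_j\rangle|>2$ is removed by at least one of the two, so at least one is a good cut. Since $H$ is symmetric, at least half of $w_j+H$ consists of good cuts. Thus $z_{l+1}$ is good with conditional probability at least $(12\lambda)^{-r}$.

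**The number of good cuts.** Suppose that the first $l$ cuts are good, and put $a=l/r$. The body $K_l$ contains every $x\in[-1,1]^r$ with $|\langle x,z_p/2\rangle|\le1$ for all $p\le l$. By (F2) and (F1),
$$\left(\frac4{1+a}\right)^{r/2}\le\operatorname{vol}K_l\le e^{-\tau l/2}(18\lambda)^{r/2}.$$
Hence $a\le4\sqrt\lambda\log(4.5\lambda(1+a))$. Concavity of the logarithm gives
$$\log(1+a)\le\log(8\sqrt\lambda)+\frac{1+a}{8\sqrt\lambda}-1.$$
Substituting yields $a\le8\sqrt\lambda\log(36\lambda^{3/2})$, that is, $l\le t_{\max}$.

A run of good cuts therefore reaches a body with no heavy index within $t_{\max}$ steps. The probability that this happens, and that $t$ is the first such step, is at least
$$\frac{(12\lambda)^{-rt_{\max}}}{t_{\max}+1}\ge e^{-CLr}. \tag{8}$$
Here we used that $r^2\sqrt\lambda=Lr/\sqrt\lambda$ and that $\lambda^{-1/2}\log(36\lambda^{3/2})\log(12\lambda)$ is bounded for $\lambda\ge1$. Condition on an outcome of step 1 in this event. Then $K$ contains every $u_i$ and has no heavy index.

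**A large part of $K$ satisfies all column constraints.** Let
$$Q=\{x\in K:\ |\langle x,w_j\rangle|\le1\text{ for all }j\}.$$
Take $x$ uniform in $K$, and let $\nu_j$ be the integer nearest to $\langle x,w_j\rangle/20$. For every integer $p\ge1$, (F3) gives
$$\mathbb P(|\nu_j|\ge p)\le(2\tau)^{5p-2}\le(8\lambda^{3/2})^{-p}.$$
Therefore $\mathbb E\|\nu\|_1\le r/(7\sqrt\lambda)$, and $\|\nu\|_1\le r/\sqrt\lambda$ on at least half of $K$.

To count the integer vectors with this property, sum $y^{\|\nu\|_1}$ over $\mathbb Z^L$ with $y=1/(3\lambda)$. Their number is at most
$$y^{-r/\sqrt\lambda}\left(\frac{1+y}{1-y}\right)^L\le\exp\left(\frac{r\log(3\lambda)}{\sqrt\lambda}+r\right)\le e^{3r}.$$
So $\nu$ is constant on a subset of $K$ of volume at least $\tfrac12e^{-3r}\operatorname{vol}K$. The difference of any two points in this subset lies in $20Q$. It follows that
$$\operatorname{vol}Q\ge C^{-r}\operatorname{vol}K. \tag{9}$$

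**Rows and columns.** We have $u_i+\delta Q\subset2K$. By (9), step 2 produces $\hat u_i\in u_i+\delta Q$ for every $i$ with probability at least $(\delta/C)^{Lr}$. In that case $\|\widehat UW^\top-Y\|_{\max}\le\delta$.

Each column of $\widehat UW^\top$ then lies in $E\cap[-2,2]^L$. The corresponding column of $\widehat Y$ falls within $\delta$ of it, entrywise, with probability $(\delta/3)^{\dim E}\ge(\delta/3)^r$. Multiplying these probabilities by (8) proves (7). $\square$

### B.2 Proof of Lemma 3

Consider all $k\times k$ arrays whose blocks are $m\times m$ permutation matrices. There are $(m!)^{k^2}\ge m^{Lk/2}$ of them. Each is the biadjacency matrix of a $k$-regular bipartite graph.

Marcus, Spielman and Srivastava [14] proved that, for $k\ge2$, the nonzero entries of such a matrix can be signed so that its spectral norm is at most $2\sqrt{k-1}$. For $k=1$ the norm is one. Choose one such signing $R$ of each array, and put $B=R/(2\sqrt k)$. Then $\|B\|_2\le1$.

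Let $r$ be the least integer such that each of these matrices $B$ has an approximation $Y$ of rank at most $r$ with $\|Y-B\|_{\max}\le1/(16\sqrt k)$. Note that $1\le r\le L$. The matrix $\sqrt k\,Y$ is within $1/16$ of $R/2$, so its entries lie in $[-1,1]$.

Distinct arrays have distinct supports. The corresponding matrices $\sqrt k\,Y$ are therefore at entrywise distance at least $1/2-1/8=3/8$. Theorem 2 with $\delta=1/12$ gives
$$m^{Lk/2}\le(12C)^{2Lr}.$$
Hence $r\ge ck\log m$. Any matrix $B$ in the family that requires rank $r$ satisfies the lemma. $\square$
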